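# Stop-and-Wait Sampling of Mean-Reverting Ornstein–Uhlenbeck Processes: Two Thresholds Are Optimal for Every Finite-Variance Lévy Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ornee and Sun proved that a threshold on the estimation error is the best way to sample a Gaussian Ornstein–Uhlenbeck (OU) process over a channel with i.i.d. service times. We extend their theorem to OU processes with mean-reversion rate $\theta\ge0$ driven by an arbitrary Lévy process of finite variance. The noise need not be symmetric, unimodal or continuous. The estimator predicts from the latest delivered sample, samples are taken while the server is idle, and service times have a finite mean (a finite second moment if $\theta=0$). We show that the mean-squared error is minimized by sampling when the error leaves a fixed interval, and we characterize that interval. Under a sampling rate constraint, randomizing between at most two intervals suffices. For a class of symmetric noises that includes the Gaussian one, the policy remains optimal when samples may be queued. The condition $\theta\ge0$ is sharp for the underlying stopping problem: for each $\theta<0$, a Poisson noise makes the optimal waiting region disconnected.

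## I. Introduction

A sensor that reports a signal over a slow channel must decide when a new sample is worth sending. Ornee and Sun [1] answered this question for the Gaussian OU process. After each delivery, their sampler waits until the absolute estimation error reaches a level $v(\beta)$. The parameter $\beta$ is the optimal error plus the Lagrange multiplier of the rate constraint. They asked whether this structure survives for more general Feller processes.

Many signals, such as prices with spikes and storage levels with sudden inflows, revert to a mean but also jump. The standard model for them is

$$dX_t=\theta(\mu-X_t)\,dt+dL_t,\tag{1}$$

where $L$ is a Lévy process. Jumps create two difficulties. First, the free boundary problem of [1] becomes nonlocal and has no general explicit solution. Second, the threshold structure itself is in doubt. A large error may be cancelled by a likely jump while a smaller error is not, so waiting could be optimal at the larger error only.

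We prove that this never happens when $\theta\ge0$. The contributions are as follows.

- For every finite-variance Lévy noise, a two-threshold policy is optimal among causal policies that sample while the server is idle, with the estimator of [1] (Theorem 1). With a rate constraint, a mixture of at most two such rules is optimal (Theorem 2). Competing policies need not be regenerative, as they must be in [1].
- If the Lévy measure has an even density that is nonincreasing on $(0,\infty)$, queueing samples gives no advantage. Theorems 1 and 2 of [1] are therefore special cases. For Laplace jumps, we also obtain the threshold from an explicit series.
- The waiting region of the per-sample stopping problem is an interval for all finite-variance noises if and only if $\theta\ge0$ (Theorems 3 and 4).

The main new tool is a martingale built from two copies of the error driven by the same noise (Lemma 3). It uses the quadratic cost and the fact that the copies do not move apart. It uses nothing about the shape of the jump distribution.

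### A. Related Work

Sampling with random delay was solved for the Wiener process in [2], for the stable Gaussian OU process in [1], and for the unstable Gaussian OU process in [3]. Unknown delay statistics were treated in [4]. We take from [1], [2] the reduction to one stopping problem per sample and the role of $\beta$.

Threshold theorems proved by majorization [5]–[9] also optimize the estimator, which we do not. They require symmetric unimodal noise, and the continuous-time result of Guo and Kostina [5] also requires continuous paths and zero delay. A recent preprint [10] reports symmetric threshold rules for a finite-horizon, discrete-time problem with symmetric disturbances and fixed delay.

In the related cash balance problem, Neave [11] showed that simple two-sided policies can fail for convex costs, and proved them optimal under symmetry and quasi-concavity conditions. Mordecki and Oliú Eguren [12] studied verification for two-sided stopping of Lévy processes.

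Our thresholds are level points of a ratio of the type introduced by Gittins [13]. Verifying a threshold rule through a monotone family of such rules is also a known idea; see Niño-Mora [14]. The work here lies in proving that monotonicity for arbitrary noise.

## II. Model and Formulation

### A. System Model

The signal follows (1) with $\theta\ge0$ and a known constant $X_0$. The Lévy process $L$ satisfies

$$\mathbb E L_1=0,\qquad 0<\sigma^2=\mathbb E L_1^2<\infty .$$

The main case is $\theta>0$, where a nonzero mean of $L$ can be absorbed into $\mu$. The proofs cover $\theta=0$ as well.

Sample $i$ is taken at time $S_i$, enters service at $G_i=\max\{S_i,D_{i-1}\}$, and is delivered at $D_i=G_i+Y_i$. We set $S_0=G_0=0$. Deliveries are acknowledged instantly. The service times $Y_i$ are i.i.d. copies of $Y$, independent of $L$, with $0<\mathbb EY<\infty$. If $\theta=0$, we also assume $\mathbb EY^2<\infty$.

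### B. Sampling Policies

Let $U$ be a randomization variable, independent of $L$ and the service times. A policy is a nondecreasing sequence $(S_i)$ in which $S_i$ is a stopping time of the usual filtration of $X$, enlarged at time zero by $U,Y_0,\dots,Y_{i-1}$. The set $\Pi$ of these policies contains all causal policies.

The *stop-and-wait* policies form the subset

$$\Pi_1=\{\pi\in\Pi: S_{i+1}\ge D_i\text{ for all }i\}.$$

They are causal, since $Y_0,\dots,Y_i$ are known by time $D_i$. This is the class to which [1] reduces the Gaussian problem, with its regeneration requirement removed.

### C. Estimator

As in [1], the estimator does not draw inferences from the absence of a delivery:

$$\hat X_t=\mu+e^{-\theta(t-S_i)}(X_{S_i}-\mu),\qquad t\in[D_i,D_{i+1}).\tag{2}$$

Before $D_0$ it uses the same formula with $i=0$. Define

$$O^x_t=xe^{-\theta t}+\int_0^te^{-\theta(t-s)}dL_s,\qquad O_t=O_t^0 .$$

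For $t\ge S_i$, let $e^i_t$ be the error of the prediction from sample $i$. Then $(e^i_{S_i+t})_{t\ge0}$ is a copy of $O$, independent of the past at $S_i$ and of the service times. We write $e_t=X_t-\hat X_t$.

### D. Problem Formulation

For $f_{\max}\in(0,\infty]$, the problem is

$$\mathsf{mse}_{\rm opt}=\inf_{\pi\in\Pi_1}\mathsf{mse}(\pi),\qquad \mathsf{mse}(\pi)=\limsup_{t\to\infty}\frac1t\,\mathbb E\int_0^te_s^2\,ds,\tag{3}$$

subject to

$$\limsup_{t\to\infty}\frac1t\,\mathbb E\,\#\{i:S_i\le t\}\le f_{\max}.\tag{4}$$

For regenerative policies, (4) is the constraint of [1], by the renewal reward theorem.

## III. Main Results

### A. Sampling without Rate Constraint

Let

$$m(t)=\mathbb EO_t^2=\sigma^2\!\int_0^te^{-2\theta s}ds,\qquad \mathsf{mse}_Y=\mathbb E\,m(Y),\qquad \mathsf{mse}_\infty=m(\infty),\qquad \kappa=\mathbb Ee^{-2\theta Y}.$$

Let $\tau_{l,r}$ be the exit time of $O^x$ from $(l,r)$, and define

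$$\Gamma(x)=\inf_{l<x<r}\frac{\mathbb E\int_0^{\tau_{l,r}}(O^x_t)^2dt}{\mathbb E\,\tau_{l,r}},\qquad I(\beta)=\{x:\mathsf{mse}_Y+\kappa\Gamma(x)<\beta\}.\tag{5}$$

The function $\Gamma$ depends only on the signal model. For $\beta\in(\mathsf{mse}_Y,\mathsf{mse}_\infty)$, consider the policy

$$S_{i+1}=\inf\{t\ge D_i: X_t-\hat X_t\notin I(\beta)\}.\tag{6}$$

Under this policy, put

$$\ell(\beta)=\mathbb E[D_{i+1}-D_i],\qquad f(\beta)=\mathbb E\int_{D_i}^{D_{i+1}}e_t^2\,dt-\beta\,\ell(\beta).$$

**Theorem 1 (Sampling without Rate Constraint).** *Under the assumptions of Section II, the following hold.*

*(a) For every $\beta\in(\mathsf{mse}_Y,\mathsf{mse}_\infty)$, the set $I(\beta)$ is an interval $(-v_-(\beta),v_+(\beta))$ with $0<v_\pm(\beta)<\infty$.*

*(b) The function $f$ is concave and strictly decreasing, and has a unique root $\beta_0$ in this range.*

*(c) If $f_{\max}=\infty$, then (6) with $\beta=\beta_0$ solves (3), and $\mathsf{mse}_{\rm opt}=\beta_0$.*

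Thus the sampler waits for the delivery, and then until the error is at most $-v_-(\beta_0)$ or at least $v_+(\beta_0)$. By (b), the root can be located by bisection, as in [1].

### B. Sampling with Rate Constraint

With jumps, $\ell$ need not be continuous. We therefore also use the bounded interval $I(\beta+)=\bigcap_{\beta'>\beta}I(\beta')$.

**Theorem 2 (Sampling with Rate Constraint).** *Under the assumptions of Section II, let $f_{\max}<\infty$. If $\ell(\beta_0)\ge1/f_{\max}$, the policy of Theorem 1 solves (3)–(4).*

*Otherwise, let $\beta=\sup\{\beta':\ell(\beta')\le1/f_{\max}\}$. Then $\beta_0\le\beta<\mathsf{mse}_\infty$, and there is $q\in[0,1]$ with*

$$q\,\ell(\beta)+(1-q)\,\ell(\beta+)=1/f_{\max}.$$

*It is optimal to apply (6) with $I(\beta)$ with probability $q$, and with $I(\beta+)$ otherwise, independently for each sample. The optimal value is*

$$\mathsf{mse}_{\rm opt}=\beta+f_{\max}f(\beta).$$

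*If $\ell$ is continuous at $\beta$, one can take $q=1$.*

### C. Special Cases

If $L$ is symmetric, then $\Gamma$ is even and $v_-=v_+=v$. A single threshold on $|X_t-\hat X_t|$ then describes (6), without any unimodality assumption.

**Corollary 1.** *Suppose that the Lévy measure of $L$ has an even density, possibly zero, that is nonincreasing on $(0,\infty)$. Then the policies of Theorems 1 and 2 are also optimal over $\Pi$, where samples may be queued.*

**Corollary 2.** *Let $\theta>0$ and $A(\beta)=(\mathsf{mse}_\infty-\mathsf{mse}_Y)/(\mathsf{mse}_\infty-\beta)$.*

*(a) If $L$ is a Brownian motion, then*

$$v(\beta)=\frac{\sigma}{\sqrt\theta}\,G^{-1}(A(\beta)),\qquad G(x)=\frac{e^{x^2}}x\int_0^xe^{-t^2}dt .$$

*(b) Let $L$ be compound Poisson with rate $\lambda$ and jump density $\frac\eta2e^{-\eta|z|}$, and let $\rho=\lambda/\theta$. Then $v(\beta)=\eta^{-1}G_\rho^{-1}(A(\beta))$, where*

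$$G_\rho(x)=\frac{1+\sum_{k\ge0}z_k(2k+2+\rho+x)x^{2k+1}}{1+x},\qquad z_k=\prod_{j=0}^k\frac1{(2j+1)(2j+2+\rho)} .$$

*Neither case needs randomization.*

Both corollaries are proved in Appendix C. Corollaries 1 and 2(a) together give Theorems 1 and 2 of [1].

### D. Discussion of the Results

The results rest on one stopping problem. For $b\in\mathbb R$, let

$$F_b(x,\tau)=\mathbb E\int_0^\tau\big(b-(O^x_t)^2\big)dt,\qquad u_b(x)=\sup_{\mathbb E\tau<\infty}F_b(x,\tau),\qquad C_b=\{u_b>0\}.\tag{7}$$

Stopping times may use randomness independent of $L$. Conditioning on that randomness shows that it does not change $u_b$.

**Theorem 3.** *Let $\theta\ge0$ and $0<b<\mathsf{mse}_\infty$. For every zero-mean Lévy noise of finite positive variance, $C_b$ is a bounded open interval containing $(-\sqrt b,\sqrt b)$. Its exit time is optimal in (7).*

**Theorem 4.** *For every $\theta<0$, there are a compensated Poisson noise and a number $b>0$ for which $C_b$ is not an interval.*

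Theorem 3 is proved in Section IV and Theorem 4 in Appendix B. Theorem 4 contrasts with the Gaussian case, where the threshold structure persists for $\theta<0$ [3].

A common route to threshold theorems is to show that the value function is monotone in $|x|$. That statement is false here, even for symmetric noise. Take $\theta=0$, jumps $\pm1$ at rate $1/2$ each, and $b=0.6$. From $0$, the exit time of $(-n,n)$ earns $bn^2-n^2(n^2-1)/6$, so Theorem 3 gives $u_b(0)=0.6$. From $1/2$, the exit time of $(-1,1)$ earns $0.7$.

## IV. Proof of the Main Results

The proof has four steps. We first reduce one sampling cycle to (7). We then solve a smooth discrete-time version of (7) by coupling, and pass to the limit to obtain Theorem 3. Finally, we prove a lower bound for all policies and show that it is attained.

### A. Preliminaries

Let $\gamma=\mathbb E\int_0^Ye^{-2\theta t}dt$ and $c_0=\mathbb E\int_0^Ym(t)\,dt$. Both are finite and positive. A service period that starts with error $x$ has expected cost

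$$\varphi(x)=\mathbb E\int_0^Y(O_t^x)^2dt=\gamma x^2+c_0 .$$

For a bounded stopping time $\tau$, Itô's formula gives

$$\mathbb E(O^x_\tau)^2=x^2+\sigma^2\mathbb E\tau-2\theta\,\mathbb E\int_0^\tau(O^x_t)^2dt.\tag{8}$$

Integration by parts gives $|O_t^x|\le|x|+2\sup_{s\le t}|L_s|$. Hence (8) extends to integrable $\tau$ by Doob's inequality and dominated convergence. The last term is absent if $\theta=0$.

Exit times from a bounded set have uniformly bounded means. Indeed, $O_1$ is nondegenerate and infinitely divisible, so its support is unbounded [16, Sec. 24]. The chance of leaving the set within one time unit is therefore bounded below.

From now on, $\beta$ and $b$ are related by

$$\beta=\mathsf{mse}_Y+\kappa b .$$

This maps $b\in(0,\mathsf{mse}_\infty)$ onto $\beta\in(\mathsf{mse}_Y,\mathsf{mse}_\infty)$. Since $1-2\theta\gamma=\kappa$ and $\gamma\sigma^2=\mathsf{mse}_Y$, equation (8) yields

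$$\mathbb E\Big[\int_0^\tau\big((O^x_t)^2-\beta\big)dt+\varphi(O^x_\tau)\Big]=\varphi(x)-\kappa F_b(x,\tau).\tag{9}$$

**Lemma 1.** *Let $0<b<b_1<\mathsf{mse}_\infty$. There is $C<\infty$ such that*

$$F_b(x,\tau)\le C-(b_1-b)\,\mathbb E\tau$$

*for all $x$ and all integrable $\tau$. The same $C$ works for the noise $L+\varepsilon W$ for all small $\varepsilon$, where $W$ is an independent Wiener process.*

**Lemma 2.** *Let $0<b<\mathsf{mse}_\infty$, and let $\tau_b$ be the exit time from $C_b$.*

*(a) The function $u_b$ is bounded and continuous. The set $C_b$ is bounded and contains $(-\sqrt b,\sqrt b)$.*

*(b) The time $\tau_b$ is optimal in (7).*

*(c) As $b'\uparrow b$, $\tau_{b'}\uparrow\tau_b$ almost surely. As $b'\downarrow b$, $\tau_{b'}$ decreases to the exit time from $\bigcap_{b'>b}C_{b'}$, which is also optimal for $b$.*

*Proof.* See Appendix A for both lemmas. ∎

### B. A Coupling Argument in Discrete Time

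Let $V_{n+1}=aV_n+\xi_{n+1}$ with $0<a\le1$. The $\xi_n$ are i.i.d., and their density $p$ is the convolution of a probability measure with a nondegenerate Gaussian density. Thus $p$ is smooth and positive.

For $l<r$, define

$$K\psi(x)=\int_l^rp(y-ax)\,\psi(y)\,dy .$$

Since $\sup_xK1(x)<1$, the equations

$$g=b-x^2+Kg,\qquad h=x+aKh,\qquad T=1+KT\tag{10}$$

have unique bounded solutions on $[l,r]$, given by Neumann series. The same equations extend $g,h,T$ to all of $\mathbb R$. Mapping $[l,r]$ onto $[0,1]$ shows that these functions are continuously differentiable in $(x,l,r,b)$.

We write $\bar g=g1_{[l,r]}$ and $\bar h=h1_{[l,r]}$. Then $\bar g(x)$ is the expected sum of $b-V_n^2$ before the chain leaves $[l,r]$, starting from $x$. The Neumann series also gives a *comparison principle*: if $\psi$ is bounded and $\psi\le b-x^2+K\psi$ on $[l,r]$, then $\psi\le g$ there. The same holds with both inequalities reversed.

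Call $(l,r,b)$ *balanced* if $g(l)=g(r)=0$ and $g\ge0$ on $[l,r]$. For such a triple, differentiating (10) and integrating by parts gives $g'=-2x+aKg'$. Hence

$$g'=-2h.\tag{11}$$

**Lemma 3.** *If $(l,r,b)$ is balanced, then $h(l)<0<h(r)$.*

*Proof.* Define

$$\Psi(y)=\frac{g(y)}{y-l}+h(y),\qquad l<y\le r .$$

By (11), $\Psi$ extends continuously to $l$, with $\Psi(l)=-h(l)$. Let $\Psi^*$ be its maximum on $[l,r]$. Since $g\ge0$, we have $h\le\Psi^*$ on $[l,r]$. Also, $\int_l^rh=0$ by (11), and $h$ does not vanish identically on $[l,r]$ by (10). Therefore $\Psi^*>0$.

If the maximum is attained at $l$, then $h(l)=-\Psi^*<0$. Otherwise, let it be attained at $l+\alpha$ with $\alpha>0$. Run two chains with the same noise, from $V_0=l$ and $V_0'=l+\alpha$. Their distance is

$$\alpha_n=V_n'-V_n=a^n\alpha\le\alpha .$$

Let $\zeta$ be the first time at which either chain lies outside $[l,r]$. It is almost surely finite. Put

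$$Z_n=\bar g(V_n')-\bar g(V_n)+\alpha_n\big[\bar h(V_n')+\bar h(V_n)\big].$$

On $\{n<\zeta\}$, the equations (10) give

$$\mathbb E[Z_{n+1}\mid\xi_1,\dots,\xi_n]-Z_n=(V_n')^2-V_n^2-\alpha_n(V_n'+V_n)=0 .$$

So $Z_{n\wedge\zeta}$ is a bounded martingale, and

$$\mathbb EZ_\zeta=Z_0=\alpha\big(\Psi^*+h(l)\big).\tag{12}$$

Almost surely, neither chain is at an endpoint at time $\zeta$. There are three cases.

1. *Only the lower chain is outside.* Then $V_\zeta<l$, so $0<V'_\zeta-l<\alpha_\zeta$. As $g\ge0$,
$$Z_\zeta=g(V_\zeta')+\alpha_\zeta h(V_\zeta')\le\alpha_\zeta\Psi(V_\zeta')\le\alpha\Psi^* .$$
2. *Only the upper chain is outside.* Then $Z_\zeta=-g(V_\zeta)+\alpha_\zeta h(V_\zeta)\le\alpha\Psi^*$.
3. *Both chains are outside.* Then $Z_\zeta=0<\alpha\Psi^*$.

The third case has positive probability because $p>0$. Hence $\mathbb EZ_\zeta<\alpha\Psi^*$, and (12) gives $h(l)<0$. Applying this to the chain $-V_n$ gives $h(r)>0$. ∎

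Lemma 3 concerns only the endpoints. The next lemma uses it to exclude distant waiting regions.

**Lemma 4.** *Let $b>0$. Suppose that $\mathbb E\sum_{n<N}(b-V_n^2)\le M<\infty$ for all starting points and all integrable stopping times $N$. Then there is an interval $[l,r]$ whose exit time maximizes this expectation from every starting point.*

*Proof.* *Step 1: a balanced triple exists.* Consider the intervals $[l,r]\supseteq[-\sqrt b,\sqrt b]$ on which the corresponding $g$ is nonnegative. This family is closed and contains $[-\sqrt b,\sqrt b]$. It is bounded, because $0\le g(x)\le b-x^2+M$ at either endpoint. Choose a longest member.

Suppose $g(r)>0$. Then $g>0$ on some $[r,r+\varepsilon]$, so $\bar g\le g=b-x^2+K\bar g$ on $[l,r+\varepsilon]$. By comparison, this longer interval also belongs to the family, a contradiction. So $g(r)=0$, and likewise $g(l)=0$.

*Step 2: $g\le0$ outside $[l,r]$.* Suppose $g(x_0)>0$ for some $x_0>r$. The other side follows by reflection. Let $\mathcal B$ be the set of balanced triples $(l_1,r_1,b_1)$ with

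$$l_1\le l,\qquad r\le r_1\le x_0,\qquad b_1\ge b .$$

It is nonempty and closed. We show that it is bounded, using the subscript $1$ for the objects associated with a triple in $\mathcal B$.

The equation $g_1(r_1)=0$ reads $b_1+K_1g_1(r_1)=r_1^2$. Hence $b_1\le x_0^2$ and $K_1g_1(r_1)\le x_0^2$. Let $g^*$ be the maximum of $g_1$ on $[l_1,r_1]$, attained at $y^*$. Then

$$0\le\int_{\mathbb R}p(y-ay^*)\big(g^*-\bar g_1(y)\big)dy=b_1-(y^*)^2\le x_0^2 ,$$

so $|y^*|\le x_0$. Let $c>0$ be the minimum of $p(y-ax)$ over $0\le y\le1$ and $|x|\le x_0$. The preceding bounds give

$$c\int_0^1(g^*-\bar g_1)\le x_0^2,\qquad c\int_0^1\bar g_1\le x_0^2 .$$

Thus $g^*\le2x_0^2/c$, and $l_1^2=b_1+K_1g_1(l_1)\le x_0^2+g^*$. So $\mathcal B$ is compact.

Choose a triple in $\mathcal B$ with the largest $b_1$. On $[l,r]$ we have $g_1\ge b-x^2+Kg_1$, so $g_1\ge g$ there. By (10), $g_1(x_0)\ge g(x_0)>0$. Hence $r_1<x_0$.

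Now apply the implicit function theorem to the equations $g_1(l_1)=g_1(r_1)=0$. At a fixed argument, the derivatives of $g_1$ with respect to the limits of integration vanish, because $g_1$ is zero at those limits. Its derivative with respect to $b_1$ is $T_1\ge1$. By (11), the Jacobian in $(l_1,r_1)$ is therefore diagonal, with entries $-2h_1(l_1)$ and $-2h_1(r_1)$. Lemma 3 gives a local solution curve with

$$\frac{dl_1}{db_1}=\frac{T_1(l_1)}{2h_1(l_1)}<0,\qquad \frac{dr_1}{db_1}=\frac{T_1(r_1)}{2h_1(r_1)}>0 .$$

Along this curve, $g_1(y)$ has derivative $T_1(y)>0$ for each fixed $y$. Each point added to the interval has $g_1=0$ when it enters. The triples therefore remain balanced as $b_1$ increases slightly, and they remain in $\mathcal B$. This contradicts the choice of $b_1$.

*Step 3: verification.* By Steps 1 and 2, $\bar g=\max\{g,0\}$. Hence

$$\bar g(x)\ge b-x^2+\mathbb E\,\bar g(ax+\xi_1)\qquad\text{for all }x .$$

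Since $\bar g$ is bounded and nonnegative, optional stopping bounds every payoff from $x$ by $\bar g(x)$. The exit time from $[l,r]$ attains this bound. ∎

### C. Solution to the Per-Sample Problem

*Proof of Theorem 3.* By Lemma 2, it remains to show that $C_b$ is an interval.

Replace $L$ by $L+\varepsilon W$, and restrict stopping to multiples of $\Delta>0$. Denote the resulting process by $O^{x,\varepsilon}$ and the value by $u_b^{\varepsilon,\Delta}$. The chain $V_n=O^{x,\varepsilon}_{n\Delta}$ has the form of Section IV-B with $a=e^{-\theta\Delta}$. The conditional expected reward over one step is $c_\Delta(\tilde b-V_n^2)$, where

$$c_\Delta=\int_0^\Delta e^{-2\theta t}dt,\qquad c_\Delta\tilde b=b\Delta-\int_0^\Delta\mathbb E(O_t^{0,\varepsilon})^2dt .$$

For small $\varepsilon$ and $\Delta$, we have $\tilde b>0$, and Lemma 1 bounds the value. So Lemma 4 applies.

We claim that

$$u_b^{\varepsilon,\Delta}(x)\to u_b(x)\qquad\text{as }(\varepsilon,\Delta)\to(0,0).\tag{13}$$

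Work in the filtration of $(L,W)$. By Lemma 1, a stopping time with nonnegative payoff has mean at most $C/(b_1-b)$. Truncating it at time $t_1$ loses at most $C\,\mathbb P(\tau>t_1)=O(1/t_1)$, uniformly in small $\varepsilon$. For stopping times bounded by $t_1$ and $\Delta\le1$, changing the noise and rounding up to the grid alter the payoff by at most

$$\mathbb E\int_0^{t_1+1}\big|(O_t^{x,\varepsilon})^2-(O_t^x)^2\big|dt+\Delta\Big(b+\mathbb E\sup_{t\le t_1+1}(O_t^{x,\varepsilon})^2\Big).$$

This tends to zero, which proves (13).

Now let $x<z<y$ with $x,y\in C_b$. Choose $b'\in(0,b)$ with $x,y\in C_{b'}$. By (13), for small $\varepsilon$ and $\Delta$, the interval of Lemma 4 for the level $b'$ contains $x$ and $y$.

Starting from $z$, its exit time on the grid has nonnegative payoff at level $b'$. That time is at least the exit time of $O^{z,\varepsilon}$ from $(x,y)$. By right-continuity of the paths, the latter has mean at least some $c>0$, uniformly in $\varepsilon\le1$. Therefore $u_b^{\varepsilon,\Delta}(z)\ge(b-b')c$, and (13) gives $z\in C_b$. ∎

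If $\Gamma(x)<b$, some exit time has positive payoff, so $x\in C_b$. Conversely, if $x\in C_b$, the exit time from the interval $C_b$ has positive payoff, so $\Gamma(x)<b$. Hence

$$I(\beta)=C_b,\tag{14}$$

which proves Theorem 1(a).

Put $H=\varphi-\kappa u_b$. By (9), (14) and Lemma 2,

$$f(\beta)=\mathbb EH(O_Y)-\beta\,\mathbb EY=\kappa\big[c_0-b\,\mathbb EY-\mathbb Eu_b(O_Y)\big].\tag{15}$$

The second equality uses $\mathsf{mse}_Y=\sigma^2\mathbb EY-2\theta c_0$.

The function $b\mapsto\mathbb Eu_b(O_Y)$ is finite, convex and nondecreasing on $(-\infty,\mathsf{mse}_\infty)$, and it vanishes at $0$. So $f$ is continuous, concave and strictly decreasing, with limit $\kappa c_0>0$ at $\mathsf{mse}_Y$.

Next, for every $x$,

$$u_b(x)/b\to\infty\qquad\text{as }b\uparrow\mathsf{mse}_\infty.\tag{16}$$

For $\theta=0$, this follows by using arbitrarily large deterministic times. For $\theta>0$, equation (8) gives $F_{\mathsf{mse}_\infty}(x,\tau_{-R,R})\ge(R^2-x^2)/(2\theta)$ for every $R>|x|$, which implies (16). By Fatou's lemma, $f(\beta)\to-\infty$ as $\beta\uparrow\mathsf{mse}_\infty$. This proves Theorem 1(b).

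### D. A Matching Lower Bound

**Lemma 5.** *Let $\pi\in\Pi_1$. Then $\mathsf{mse}(\pi)\ge\beta_0$. If $\pi$ satisfies (4) with $f_{\max}<\infty$, then*

$$\mathsf{mse}(\pi)\ge\beta+f_{\max}f(\beta)\qquad\text{for all }\beta\in[\beta_0,\mathsf{mse}_\infty).$$

*Proof.* Assume $\mathsf{mse}(\pi)<\infty$. Let $\mathcal T$ be an independent exponential time of rate $\delta$, and put

$$J=\mathbb E\int_0^{\mathcal T}e_t^2\,dt,\qquad N=\sum_{i\ge0}\mathbb P(G_i<\mathcal T).$$

Upper Abel limits do not exceed upper Cesàro limits. So, as $\delta\downarrow0$, we have $\limsup\delta J\le\mathsf{mse}(\pi)$ and $\limsup\delta N\le f_{\max}$. Also, $\delta N$ is bounded, since $N\le1/(1-\mathbb Ee^{-\delta Y})$.

Apply (9) conditionally at time $D_i$, with $\mathcal T$ given:

$$\mathbb E\Big[1_{\{D_i<\mathcal T\}}\Big(\int_{D_i}^{G_{i+1}\wedge\mathcal T}(e_t^2-\beta)\,dt+\varphi(e^i_{G_{i+1}\wedge\mathcal T})\Big)\Big]\ge\mathbb E\big[e^{-\delta D_i}H(e^i_{D_i})\big].\tag{17}$$

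Since $G_i=S_i$, the right side equals

$$\mathbb P(G_i<\mathcal T)\;\mathbb E\big[e^{-\delta Y}H(O_Y)\big].\tag{18}$$

Sum (17) over $i$. The terms on the left are controlled as follows.

- The integrals cover the idle time before $\mathcal T$, whose mean is at least $1/\delta-N\,\mathbb EY$.
- A service that starts before $\mathcal T$ with error $x$ contributes $\mathbb E\int_0^Ye^{-\delta t}(O^x_t)^2dt$ to $J$. This is at least $(1-o(1))\varphi(x)$, uniformly in $x$, because its two coefficients tend to $\gamma>0$ and $c_0>0$. So the terminal terms with $G_{i+1}<\mathcal T$ sum to at most $1+o(1)$ times the busy part of $J$.
- The remaining terminal term is at most $\mathbb E\varphi(e_{\mathcal T})=\gamma\delta J+c_0$.

By (15) and dominated convergence in (18),

$$(1+o(1))J+c_0\ge\beta/\delta+N\big(f(\beta)+o(1)\big).$$

Multiply by $\delta$ and let $\delta\downarrow0$. Since $f(\beta_0)=0$ and $f(\beta)\le0$ for $\beta\ge\beta_0$, both claims follow. ∎

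*Proof of Theorems 1(c) and 2.* By Lemma 2(c), $\ell$ is nondecreasing and left-continuous. The same lemma shows that the rule with $I(\beta+)$ has mean cycle length $\ell(\beta+)$ and is optimal in (7). Since $u_b(x)\le b\,\mathbb E\tau_b$, (16) gives $\ell(\beta)\to\infty$ as $\beta\uparrow\mathsf{mse}_\infty$. Hence $\beta$ and $q$ in Theorem 2 exist.

Under each proposed policy, $(S_i)$ is a renewal process. Let $\bar\ell$ be its mean spacing, so that its sampling rate is $1/\bar\ell$. The cost of $[D_i,D_{i+1})$ is independent of $S_i$, and by (9) its mean is $f(\beta)+\beta\bar\ell$. Therefore

$$\mathbb E\int_0^te_s^2\,ds\le c_0+\big(f(\beta)+\beta\bar\ell\big)\,\mathbb E\,\#\{i:S_i\le t\}.$$

The elementary renewal theorem gives $\mathsf{mse}(\pi)\le\beta+f(\beta)/\bar\ell$. Either $\beta=\beta_0$ and $\bar\ell\ge1/f_{\max}$, or $\bar\ell=1/f_{\max}$. In both cases the policy is feasible and attains the bound of Lemma 5. ∎

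## V. Conclusion

For stop-and-wait sampling with the estimator (2), the threshold structure of [1] extends to every finite-variance Lévy noise when $\theta\ge0$, provided the two thresholds may differ. For $\theta<0$, the waiting region of the stopping problem can be disconnected.

Two questions are not settled here. We have shown that queueing is useless only under the condition of Corollary 1. We have also kept the estimator fixed; with asymmetric noise, an estimator that interprets silence may do better.

## Appendix A: Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Choose $t_0$ with $\int_0^{t_0}m(t)\,dt>b_1t_0$, and define

$$\psi_M(x)=\mathbb E\int_0^{t_0}\min\{(O_t^x)^2,M\}\,dt .$$

This function is continuous on $[-\infty,\infty]$, with value $Mt_0$ at $\pm\infty$. As $M\uparrow\infty$, it increases at each point to a limit exceeding $b_1t_0$. By compactness, $\min\psi_M>b_1t_0$ for some $M$. Adding $\varepsilon W$ to the noise changes $\psi_M$ by $O(\varepsilon)$ uniformly in $x$, so the inequality persists for small $\varepsilon$.

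Sum this bound over the blocks $[kt_0,(k+1)t_0)$ with $kt_0<\tau$, using the Markov property. The part of the last block after $\tau$ contributes at most $Mt_0$. Hence

$$\mathbb E\int_0^\tau(O^x_t)^2dt\ge b_1\mathbb E\tau-Mt_0 ,$$

and $C=Mt_0$ works. ∎

*Proof of Lemma 2.* (a) Lemma 1 gives $0\le u_b\le C$. If $F_b(x,\tau)\ge0$, then $\mathbb E\tau\le C_1:=C/(b_1-b)$ and $\mathbb E\int_0^\tau(O^x_t)^2dt\le bC_1$. Since $|O^y_t-O^x_t|\le|y-x|$, the Cauchy–Schwarz inequality gives

$$F_b(y,\tau)\ge F_b(x,\tau)-C_1\big(2\sqrt b\,|y-x|+|y-x|^2\big).$$

So $u_b$ is continuous. It is positive on $(-\sqrt b,\sqrt b)$, as the exit time from that interval shows.

The strong Markov property gives the usual dynamic programming inequalities (see [15]), for integrable stopping times $\tau$ and $\zeta$:

$$F_b(x,\tau)+\mathbb Eu_b(O^x_\tau)\le u_b(x),\tag{19}$$

$$F_b(x,\tau)\le F_b(x,\tau\wedge\zeta)+\mathbb E\big[u_b(O^x_\zeta);\tau>\zeta\big].\tag{20}$$

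Fix $t_2>0$ with $e^{-\theta t_2}\ge1/2$, and let $\zeta=t_2\wedge\inf\{t:|O_t|\ge|x|/4\}$. Before $\zeta$ we have $|O^x_t|\ge|x|/4$. By Markov's inequality and (8),

$$\mathbb P(\tau>\zeta)\le\Big(\frac1{t_2}+\frac{16\sigma^2}{x^2}\Big)\mathbb E[\tau\wedge\zeta].$$

Then (20) gives

$$F_b(x,\tau)\le\Big(b-\frac{x^2}{16}+\frac C{t_2}+\frac{16C\sigma^2}{x^2}\Big)\mathbb E[\tau\wedge\zeta].$$

This is nonpositive for large $|x|$, so $C_b$ is bounded.

(b) By (19), every optimal $\tau$ satisfies $u_b(O^x_\tau)=0$ almost surely, and hence $\tau\ge\tau_b$.

Take $\tau_n$ with $F_b(x,\tau_n)\to u_b(x)$, and let $\zeta_\varepsilon=\inf\{t:u_b(O_t^x)\le\varepsilon\}\le\tau_b$. By (19), $\mathbb Eu_b(O^x_{\tau_n})\to0$, so $\mathbb P(\tau_n<\zeta_\varepsilon)\to0$. The process is bounded before the integrable time $\tau_b$. Thus (20) and dominated convergence give

$$u_b(x)\le F_b(x,\zeta_\varepsilon)+\varepsilon .$$

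The increasing limit of $\zeta_\varepsilon$ as $\varepsilon\downarrow0$ is therefore optimal. It is at most $\tau_b$, so it equals $\tau_b$.

(c) The sets $C_b$ increase with $b$, and $u_b(x)$ is convex, hence continuous, in $b$. By dominated convergence, both monotone limits of $\tau_{b'}$ are optimal for $b$. The left limit is at most $\tau_b$, so it equals $\tau_b$. The right limit is $\inf_{b'>b}\tau_{b'}$, which is the exit time from the intersection. ∎

## Appendix B: Proof of Theorem 4

By rescaling time, assume $\theta=-1$. Let $L_t=2N_t-t$, where $N$ is a Poisson process of rate $1/2$. Then

$$dO^x_t=(O^x_t-1)\,dt+2\,dN_t .$$

The set $[1,\infty)$ is absorbing, and every jump from $(-1,1)$ lands in it. So the expected total time in $(-1,1)$ is at most $2$. It follows that $u_1\le2$, and that $u_b=0$ on $[1,\infty)$ for $b\le1$.

We first show that $u_1(-1)>0$. Start at $1-s$ with $0<s\le1/4$, and stop at the first jump or on reaching $0$. At level $b=1$, this earns

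$$\int_s^1(s/y)^{1/2}(2-y)\,dy\ge2\sqrt s\,(1-\sqrt s)\ge\sqrt s .$$

From $-1$, the position before the first jump is $-1-s_t$, where $s_t=2(e^t-1)$. Wait for a short time $t_0$. If a jump occurs, switch to the rule just described; otherwise stop. The payoff is at least

$$\int_0^{t_0}e^{-t/2}\Big(\tfrac12\sqrt{s_t}-2s_t-s_t^2\Big)dt ,$$

which is positive for small $t_0$.

Hence $b_*=\inf\{b:u_b(-1)>0\}$ lies in $[0,1)$, and $u_{b_*}(-1)=0$. By convexity in $b$,

$$0<u_b(-1)\le\frac{2(b-b_*)}{1-b_*},\qquad b_*<b<1 .$$

Fix $x\in(-1,-\sqrt{b_*})$ and take $b\in(b_*,x^2)$. Without jumps, the path from $x$ moves left and reaches $-1$ at a time $t_*>0$. Until then the reward rate is at most $b-x^2<0$, and nothing can be gained after a jump.

For a stopping time $\tau$, let $E$ be the event that $\tau>t_*$ and no jump occurs by time $t_*$. Then

$$F_b(x,\tau)\le\mathbb P(E)\big[(b-x^2)t_*+u_b(-1)\big].$$

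The bracket is negative when $b$ is close to $b_*$. For such $b$, the set $C_b$ contains $-1$ and $0$ but not $x$. ∎

## Appendix C: Proofs of Corollaries 1 and 2

*Proof of Corollary 1.* We use two classical facts (see [16, Ch. 10]).

- A symmetric infinitely divisible law whose Lévy density is nonincreasing on $(0,\infty)$ is unimodal (Medgyessy).
- Convolution with a symmetric unimodal law preserves the class of bounded even functions that are nonincreasing in $|x|$ (Wintner).

If $n$ is the Lévy density of $L$, that of $O_t$ is $\int_0^te^{\theta s}n(e^{\theta s}z)\,ds$. So $O_t$ is symmetric and unimodal, and so is the step $\xi_1$ in Section IV-C. The finite-horizon values

$$w_0=0,\qquad w_{k+1}(x)=\max\{0,\ \tilde b-x^2+\mathbb Ew_k(ax+\xi_1)\}$$

are therefore even and nonincreasing in $|x|$. Letting $k\to\infty$ and using (13), the same holds for $u_b$.

The variable $O_{y+w}$ is distributed as $O_y$ plus an independent variable. The second fact gives $\mathbb Eu_b(O_{y+w})\le\mathbb Eu_b(O_y)$. Since $m$ is increasing,

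$$\mathbb EH(O_{y+w})\ge\mathbb EH(O_y),\qquad y,w\ge0 .$$

For $\pi\in\Pi$, the pair $(S_i,G_i)$ is independent of $Y_i$ and of the noise increments after $S_i$. Apply the last inequality with $y=Y_i$ and $w=G_i-S_i$. It shows that the right side of (17) is at least (18). This was the only use of $\pi\in\Pi_1$ in Lemma 5, so that lemma holds on $\Pi$. ∎

*Proof of Corollary 2.* Note that $A(\beta)=\mathsf{mse}_\infty/(\mathsf{mse}_\infty-b)$.

(a) Let $R(v)$ be the mean exit time of $O$ from $(-v,v)$. Solving $\frac{\sigma^2}2R''-\theta vR'=1$ gives $R'(v)=2v\sigma^{-2}G(\sqrt\theta v/\sigma)$, as in [1]. By (8) and Theorem 3, the threshold maximizes

$$\frac{v^2}{2\theta}-(\mathsf{mse}_\infty-b)R(v)$$

over $v>0$. The first-order condition is $G(\sqrt\theta v/\sigma)=A(\beta)$.

(b) Rescale so that $\theta=\eta=1$ and $\lambda=\mathsf{mse}_\infty=\rho$. The function $G_\rho-1$ is a series in the functions $x^j/(1+x)$, $j\ge2$, with positive coefficients. So $G_\rho$ increases strictly from $1$ to $\infty$.

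The series $Z(x)=\sum_kz_kx^{2k+1}$ satisfies

$$xZ''+(2+\rho)Z'-xZ=1,\qquad (1+x)G_\rho(x)=1+(1+\rho+x)Z+xZ' .$$

Let $C_b=(-v,v)$, and define $\hat b$ by $(\rho-\hat b)G_\rho(v)=\rho$. Let $w$ be the continuous even function that vanishes outside $(-v,v)$ and has $w'=(\rho-\hat b)Z-x$ inside. On $[-v,v]$, put

$$\Phi=x^2-\hat b+xw'+\rho w .$$

The two identities for $Z$ give $\Phi-\Phi''=\rho w$ and $\Phi'(\pm v)=\mp\Phi(\pm v)$. The unique solution of this boundary value problem is $\rho\,k*w$, where $k(z)=\frac12e^{-|z|}$. Hence

$$-xw'+\rho(k*w-w)=x^2-\hat b\qquad\text{on }(-v,v).$$

The left side is the generator of $O^x$ applied to $w$. By Dynkin's formula,

$$u_b(x)=w(x)+(b-\hat b)\,\mathbb E\tau_{-v,v},\qquad |x|<v .$$

The drift points inward, so an exit requires a jump and $\mathbb E\tau_{-v,v}\ge1/\rho$. Letting $x\uparrow v$ and using the continuity of $u_b$ gives $b=\hat b$. This is the stated formula.

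In both cases $v(\beta)$ is continuous. Also, starting from $O_Y$, the exit times from $(-v,v)$ and $[-v,v]$ agree almost surely. In (a) this holds because the diffusion immediately crosses any level it hits. In (b) it holds because the jumps have a density. Hence $\ell$ is continuous, and no randomization is needed. ∎
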